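\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Po}{\mathrm{Poisson}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Arbitrarily Many Phase Transitions for the\\ Iterated Prisoner's Dilemma on a Weighted Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Rational Pavlov player in the Iterated Prisoner's Dilemma returns to cooperation after mutual defection with probability $p$, the degree of forgiveness. For $n$ such players on a cycle, a single threshold in $p$ is believed to separate exponentially slow convergence to cooperation from convergence in $O(n\log n)$ steps. We show that, if some pairs of neighbours may meet more often than others, more forgiveness can destroy fast convergence, and the phase diagram can be prescribed. Let $F,S\subset(0,1]$ be disjoint compact sets. We construct periodic weighted trees on which convergence takes $O(n\log n)$ steps for $p\in F$ and exponentially many steps for $p\in S$. If $S\subset(0,1/10]$, a cycle with periodic weights suffices. We deduce an exact description of the possible phase diagrams when weights and degrees may grow with $n$. We also answer a question of Dyer and Mohanaraj: for each $p\ge0.870$, convergence takes $O(n\log n)$ steps on certain connected unweighted graphs of arbitrarily large average degree. The threshold conjecture for the unweighted cycle remains open.
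\end{abstract}

\section{Introduction}

\subsection{Overview}

In the Prisoner's Dilemma, each of two players gains by defecting, yet both prefer mutual cooperation to mutual defection. In the Iterated Prisoner's Dilemma (IPD) on a graph, neighbours play this game repeatedly and adapt to what they experience. A standard rule for doing so is \emph{Pavlov}, or win-stay lose-shift~\cite{NS}. A connected population of Pavlov players eventually cooperates, but the time this takes may be nearly linear or exponential in its size.

Pavlov always offers cooperation after mutual defection, and a persistent defector profits from this. Dyer and Mohanaraj~\cite{DM} therefore introduced \emph{Rational Pavlov} (RP), which makes the offer only with probability $p$. Their results and simulations on the cycle suggest a simple trade-off. Raising $p$ makes a player easier to exploit, but makes the population cooperate sooner. There should then be one critical degree of forgiveness, and players should choose $p$ just above it.

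We show that this picture fails as soon as the pairs are allowed to meet at different rates. Even on a cycle, raising $p$ can turn fast convergence into exponentially slow convergence, then restore it, and so on, any finite number of times. On trees this can be arranged anywhere in $(0,1]$. For example, there are weighted trees of bounded degree which converge fast for all $p\in[0.01,0.49]$ and exponentially slowly for all $p\in[0.51,1]$. The strategy is unchanged throughout, all players use the same $p$, and the weights depend neither on $p$ nor on the size of the population.

\subsection{Rational Pavlov with unequal meeting rates}

A \emph{network} is a finite graph with a positive weight on each edge. Each vertex is a player whose current action is to cooperate or to defect. At each step an edge is chosen with probability proportional to its weight, and its two ends play. With integer weights, this is the uniform choice of an edge in a multigraph.

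We say that a player is \emph{provoked} if its opponent defects. The rule RP is as follows.
\begin{enumerate}
\item A player who is not provoked keeps its action.
\item A provoked cooperator becomes a defector.
\item A provoked defector tosses its own coin, which shows heads with probability $p$. It becomes a cooperator on heads, and remains a defector on tails.
\end{enumerate}
Pavlov is the case $p=1$.

Our mechanism is already visible on a path $v,a,b$, in which $ab$ has weight $1$ and $va$ has a small weight $\eps$. A defector at $v$ can reform only when it meets another defector. It occasionally starts a quarrel between $a$ and $b$, and it is punished only if it comes back before the quarrel ends. Forgiving neighbours end their quarrels quickly, and so they shield $v$. Indeed, by Lemma~\ref{lem:slowvertex} below, a lone defector at $v$ defects for an expected number of steps asymptotic to $\eps^{-2}p/(1+p)$, which \emph{increases} with $p$. The work lies in converting this effect into an arbitrary dependence on $p$, and in doing so without leaving the cycle.

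\subsection{Previous work}

Kittock~\cite{Kit} observed experimentally that the convergence time of Pavlov depends strongly on the graph. Dyer, Goldberg, Greenhill, Istrate and Jerrum~\cite{DGGIJ} proved that it is $O(n\log n)$ on the cycle and exponential on the complete graph. Mossel and Roch~\cite{MR} proved that it is exponential on caterpillars of large degree and on graphs with sufficiently strong expansion. They asked whether only the line and its variants converge fast. Istrate, Marathe and Ravi~\cite{IMR} studied schedules chosen by an adversary. Our schedules are independent and identically distributed.

For RP on the unweighted cycle, Dyer and Mohanaraj~\cite{DM} obtained fast convergence for $p\ge0.870$ and slow convergence for small $p$. They left three problems: to prove a sharp phase transition, to analyse other graphs, and to decide whether fast convergence is possible with average degree above $2$. We answer the third and contribute to the second. As for the first, we show that its extension to periodically weighted cycles is false.

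Failures of monotonicity have been constructed in other models, including the hard-core model~\cite{BHW}, first passage percolation in a hostile environment~\cite{CS} and noisy cellular automata~\cite{MST}. Kucherenko, Quas and Wolf~\cite{KQW} design potentials with phase transitions at prescribed temperatures. In our setting the interaction is given, and for the cycle so is the graph. Only the rates can be chosen.

Several of our tools are known. The duality in Lemma~\ref{lem:dual} is an instance of that of Sudbury and Lloyd~\cite{SL}. The block and contour arguments are standard~\cite{Dur}, and Lemma~\ref{lem:stars} adapts the caterpillar argument of~\cite{MR} to all $p$. The new ingredient is the calculus of gadgets in Section~\ref{s:gadgets}.

\subsection{Preliminaries}

The \emph{state} is the set of defectors, so the all-cooperate state is $\emptyset$. Let $\tau$ be the number of steps needed to reach it, and let $n$ be the number of vertices. Consider a family of networks in which $n$ is unbounded.
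\begin{itemize}
\item The family is \emph{fast on} $F\subseteq(0,1]$ if there is a constant $C$ such that $\Pr(\tau>Cn\log(n/\eps))\le\eps$ for all $p\in F$, all $\eps\in(0,1)$ and all initial states.
\item It is \emph{slow on} $S\subseteq(0,1]$ if there is a constant $c>0$ such that, for all large $n$ and all $p\in S$, the game started from the all-defect state has $\Pr(\tau\le e^{cn})\le e^{-cn}$.
\end{itemize}
Our main results are the next two theorems.

\begin{theorem}\label{thm:cycle}
Let $F\subset(0,1]$ and $S\subset(0,1/10]$ be disjoint compact sets. There are positive integers $w_1,\dots,w_m$ such that the cycles of length $Nm$ $(N\ge3)$ whose edge weights repeat this sequence periodically are fast on $F$ and slow on $S$.
\end{theorem}

\begin{theorem}\label{thm:tree}
Let $F,S\subset(0,1]$ be any disjoint compact sets. There is a rooted tree $Q$ with positive rational weights such that the trees formed from $N$ copies of $Q$, by joining consecutive roots with edges of weight $1$, are fast on $F$ and slow on $S$.
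\end{theorem}

If the weights and degrees may grow with $n$, the gap between $F$ and $S$ can be closed, at the price of a logarithmic factor in each bound.

\begin{theorem}\label{thm:exact}
For $X\subseteq(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] Both $X$ and $(0,1]\setminus X$ are countable unions of compact sets.
\item[(b)] There is a sequence of connected networks with $n\to\infty$ such that, from the all-defect state, for each $p\in X$ we eventually have $\E[\tau]\le n\log^2n$, and for each $p\in(0,1]\setminus X$ we eventually have $\E[\tau]\ge e^{n/\log n}$.
\end{enumerate}
The networks can be taken to be weighted trees and, if $X\supseteq(1/10,1]$, weighted cycles.
\end{theorem}

Thus there can be a sharp threshold in the reverse direction, or fast convergence at just one value of $p$, or exactly on a Cantor set.

Our last result involves no weights. For a simple cubic graph $B$, let $B(k)$ be obtained by replacing each vertex with a clique on $k$ vertices and each edge with a path of length $\lceil k^{3/2}\rceil$. The three paths at a clique end at distinct vertices of it. The average degree of $B(k)$ is $(2/3+o(1))\sqrt k$.

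\begin{theorem}\label{thm:dense}
Suppose that the unweighted cycles are fast at $p$, as they are for $p\ge0.870$ by~\cite[Theorem~1]{DM}. Then, for every sufficiently large fixed $k$, the family of all the unweighted graphs $B(k)$ is fast at $p$.
\end{theorem}

\begin{remark}
Taking $B$ from a family of cubic expanders gives expanders, with a small expansion constant, on which Pavlov is fast. This bears on the question of Mossel and Roch: a fast graph need not resemble a line on large scales.
\end{remark}

We work in continuous time. Each edge \emph{rings} at the times of a Poisson process whose rate is its weight, and each ring carries a coin for each end. Let $D_t$ be the state at time $t$. We write $\Pr_A$ for the law started from $A$, and $\Pr_a$ if $A=\{a\}$. If $W$ is the total weight, then $\Pr(D_t\ne\emptyset)=\Pr(\tau>K)$, where $K$ is an independent $\Po(Wt)$ variable. In particular, for positive integers $k$,
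\[
\Pr(\tau>k)\le2\Pr(D_{k/(2W)}\ne\emptyset),\qquad \Pr(\tau\le k)\le2\Pr(D_{2k/W}=\emptyset).
\]
In Theorems~\ref{thm:cycle}, \ref{thm:tree} and~\ref{thm:dense} we have $W=\Theta(n)$. Being fast is then equivalent to a bound $\Pr_A(D_t\neq\emptyset)\le Cne^{-\omega t}$ with $\omega>0$, and being slow can also be checked in continuous time.

Section~\ref{s:gadgets} constructs the gadgets, and Section~\ref{s:criteria} gives local criteria for fast and slow convergence. Cycles are treated in Section~\ref{s:cycle}, trees in Section~\ref{s:trees} and unweighted graphs in Section~\ref{s:dense}. Section~\ref{s:conclusion} lists open problems.

\section{Gadgets}\label{s:gadgets}

Fix $F$ and $S$. By adding small points to them, we may assume that neither is empty. Let $p_-=\min(F\cup S)$ and $I=[p_-,1]$. Unless stated otherwise, functions in this section are functions of $p\in I$, and estimates are uniform on $I$.

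\subsection{The Green function}

\begin{lemma}\label{lem:dual}
In any network, for all vertices $a,b$ and all states $A$,
\[
\Pr\nolimits_a(b\in D_t)=\Pr\nolimits_b(a\in D_t),\qquad
\Pr\nolimits_A(b\in D_t)\le\sum_{a\in A}\Pr\nolimits_a(b\in D_t).
\]
\end{lemma}

\begin{proof}
Let one ring of the edge $e$ turn $A$ into $A'$. Since $p+(1-p)(-p)=p^2$, checking the cases $|A\cap e|=0,1,2$ gives
\[
\E\bigl[(-p)^{|A'\cap B|}\bigr]=(-p)^{|(A\cap B)\setminus e|+|A\cap e|\,|B\cap e|}.
\]
This is symmetric in $A$ and $B$. Hence the generator $\mathcal G$ and the matrix $Z(A,B)=(-p)^{|A\cap B|}$ satisfy $\mathcal GZ=Z\mathcal G^{\mathsf T}$, and so $\E_A[(-p)^{|D_t\cap B|}]=\E_B[(-p)^{|D_t\cap A|}]$. With $B=\{b\}$ this reads
\[
\Pr\nolimits_A(b\in D_t)=\E_b\biggl[\frac{1-(-p)^{|D_t\cap A|}}{1+p}\biggr].
\]
The fraction is at most $|D_t\cap A|$, with equality if $|A|=1$.
\end{proof}

A \emph{gadget} is a connected network with at least one edge. A sequence of rings \emph{clears} a gadget if it takes every state to $\emptyset$. Two successive rings of an edge, with all coins heads, leave both its ends cooperating. Doing this for each edge in turn clears the gadget. The time until a gadget is cleared therefore has an exponential tail. Define the \emph{Green function}
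\[
\Gamma(a,b)=\int_0^\infty\Pr\nolimits_a(b\in D_t)\,dt .
\]
It is finite, positive, symmetric, and jointly continuous in $p$ and the weights. We use the same definition for a disjoint union of gadgets, where $\Gamma$ vanishes between components.

For a single edge $ab$ of weight $1$, started from $\{a\}$, the expected times spent in $\{a,b\}$, $\{b\}$ and $\{a\}$ are $1/p^2$, $(1-p)/p$ and $1/p$. Thus
\begin{equation}\label{e:edge}
\Gamma(a,a)=\frac{1+p}{p^2},\qquad \Gamma(a,b)=\frac{1+p-p^2}{p^2}.
\end{equation}
All our gadgets are built from single edges by repeatedly adding a vertex which plays very rarely.

\begin{lemma}\label{lem:slowvertex}
Let $H$ be a disjoint union of gadgets. Join a new vertex $v$ to distinct vertices $c_1,\dots,c_j$ of $H$ by edges of weights $\eps r_1,\dots,\eps r_j$, and let $\Gamma^\eps$ be the new Green function. Put
\[
\gamma(a)=\sum_ir_i\Gamma(a,c_i),\qquad q=p\sum_ir_i\gamma(c_i).
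\]
Then, for $a,b\in H$, as $\eps\to0$,
\[
\Gamma^\eps(a,b)\to\Gamma(a,b)+\frac{\gamma(a)\gamma(b)}q,\qquad
\eps\,\Gamma^\eps(v,b)\to\frac{\gamma(b)}q,\qquad
\eps^2\,\Gamma^\eps(v,v)\to\frac1q .
\]
\end{lemma}

\begin{proof}
Let $r=\sum_ir_i$. An \emph{excursion} starts from $\{a\}$ or $\{a,v\}$, with $a\in H$, and ends when $H$ has no defector. From any state, $H$ is cleared before the next ring of a new edge with probability $1-O(\eps)$. So an excursion contains such a ring with probability $O(\eps)$, and two with probability $O(\eps^2)$. From any state, its remaining length has mean $O(1)$.

Until the first such ring, $H$ evolves on its own, and
\[
\int_0^\infty e^{-\eps rt}\Pr\nolimits_a(b\in D_t)\,dt=\Gamma(a,b)+O(\eps).
\]
Hence $b$ defects for an expected time $\Gamma(a,b)+O(\eps)$ during the excursion. Also, with probability $\eps\gamma(a)+O(\eps^2)$, the first ring of a new edge falls in the excursion and provokes $v$. So an excursion from $\{a\}$ ends in $\{v\}$ with probability $\eps\gamma(a)+O(\eps^2)$, and one from $\{a,v\}$ ends in $\emptyset$ with probability $p\eps\gamma(a)+O(\eps^2)$.

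From $\{v\}$, the process waits for a time of mean $1/(\eps r)$, and then begins an excursion from $\{c_i,v\}$ with probability $r_i/r$. This round ends in $\emptyset$ with probability $\eps q/r+O(\eps^2)$, and otherwise in $\{v\}$. Therefore
\[
\Gamma^\eps(v,v)=\frac{1/(\eps r)+O(1)}{\eps q/r+O(\eps^2)},\qquad
\Gamma^\eps(v,b)=\frac{\gamma(b)/r+O(\eps)}{\eps q/r+O(\eps^2)}.
\]
Finally, $\Gamma^\eps(a,b)=\Gamma(a,b)+O(\eps)+\bigl(\eps\gamma(a)+O(\eps^2)\bigr)\Gamma^\eps(v,b)$.
\end{proof}

\subsection{Determining the weights on a path}

In this subsection $S\subset(0,1/10]$. A weighted path with ends $a,b$, together with numbers $r,s>0$, has the \emph{profile}
\[
(g_1,h,g_2)=\bigl(r^2\Gamma(a,a),\ rs\,\Gamma(a,b),\ s^2\Gamma(b,b)\bigr).
\]
We shall see that such a path, placed between two players, transmits provocations from one to the other at rate $h$, and reflects them back at rates $g_1$ and $g_2$. A triple of positive continuous functions on $I$ is \emph{realisable} if it is a uniform limit of profiles.

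\begin{lemma}\label{lem:ops}
If $(g_1,h,g_2)$ and $(g_1',h',g_2')$ are realisable, then so are
\begin{enumerate}
\item[(i)] the \emph{reversal} $(g_2,h,g_1)$ and the \emph{rescaling} $(cg_1,\sqrt c\,h,g_2)$, for any constant $c>0$;
\item[(ii)] the \emph{extension} $\bigl(g_1+h^2/q,\ h/q,\ 1/q\bigr)$, where $q=pg_2$;
\item[(iii)] the \emph{join} $\bigl(g_1+h^2/q,\ hh'/q,\ g_2'+h'^2/q\bigr)$, where $q=p(g_2+g_1')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operations are continuous, so we may assume that the triples are profiles, with data $a,b,r,s$ and $a',b',r',s'$. Part (i) is clear. For (ii), attach $v$ to $b$ with weight $\eps s$, and use the numbers $r,\eps$ for the path from $a$ to $v$. For (iii), attach $v$ to $b$ and $a'$ with weights $\eps s$ and $\eps r'$, and use the numbers $r,s'$. In both cases apply Lemma~\ref{lem:slowvertex}.
\end{proof}

The operations become simple in the coordinates
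\[
\rho=\frac{h}{pg_2},\qquad z=\frac{g_1g_2}{h^2}.
\]
Reversal preserves $z$ and replaces $\rho$ with $1/(p^2z\rho)$. Extension acts by
\begin{equation}\label{e:ext}
(\rho,h,z)\longmapsto(h/p,\ \rho,\ pz+1).
\end{equation}
If we rescale the second triple by $c$ and then join, the new value of $\rho$ is
\begin{equation}\label{e:join}
\frac{\sqrt c\,\rho\rho'}{1+c\psi},\qquad\text{where}\quad\psi=\frac{g_1'+h'^2/(pg_2')}{g_2}.
\end{equation}
So joining essentially multiplies the functions $\rho$. The next lemma lets us divide them.

\begin{lemma}\label{lem:invert}
Let a realisable triple have coordinates $(\rho,z)$, and put $z_j=p^jz+1+p+\dots+p^{j-1}$. For every $k\ge1$ there is a realisable triple with coordinates $\bigl(1/(z_{2k+4}\,\rho),\ z_{4k+4}\bigr)$.
\end{lemma}

\begin{proof}
By \eqref{e:ext}, two extensions divide $\rho$ by $p$, and $j$ extensions turn $z$ into $z_j$. Extend $2k+4$ times, reverse, and extend $2k$ more times. The first coordinate becomes $\rho/p^{k+2}$, then $p^k/(z_{2k+4}\,\rho)$, then $1/(z_{2k+4}\,\rho)$.
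\end{proof}

Fix $p_+<1$ with $2p_+/\sqrt{1-p_+}>500$, and let $J=[p_-,p_+]$. Then $z_j\to1/(1-p)$ uniformly on $J$.

\begin{lemma}\label{lem:dense}
Every positive continuous function on $J$ is a uniform limit on $J$ of the coordinates $\rho$ of realisable triples.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the closure in $C(J)$ of the set of the functions $\log\rho$. By rescaling, $\mathcal L$ is closed under adding constants. Discarding the factor $\sqrt c$ in \eqref{e:join} and letting $c\to0$, we see that $\mathcal L$ is closed under addition. Put $\kappa=\log(1-p)$. By Lemma~\ref{lem:invert}, $u\in\mathcal L$ implies $\kappa-u\in\mathcal L$. Hence $\kappa\in\mathcal L$, and $-u=\kappa-(\kappa+u)\in\mathcal L$. So $\mathcal L$ is a closed additive group containing the constants.

Now take both triples in \eqref{e:join} to be the profile of a single edge, with $r=s=1$. By \eqref{e:edge},
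\[
\psi=1+\frac1p\Bigl(1-\frac{p^2}{1+p}\Bigr)^2,
\]
which is strictly decreasing. The group $\mathcal L$ contains $\log(1+c\psi)$ for every $c>0$. For every real $t$, it therefore contains
\[
\lim_{k\to\infty}k\log\frac{1+(c+t/k)\psi}{1+c\psi}=\frac{t\psi}{1+c\psi}.
\]
Thus $\mathcal L$ contains the closed linear span of $1$ and the functions $\psi/(1+c\psi)$, $c>0$. Repeated differentiation in $c$, at $c=1$, shows that this span contains every power of $\psi/(1+\psi)$. That function is injective, so $\mathcal L=C(J)$ by the Weierstrass approximation theorem.
\end{proof}

The quantity that will decide the phase is
\begin{equation}\label{e:delta}
\delta=\frac{p(g_1+g_2)}h=\frac1\rho+p^2z\rho\ \ge\ 2p\sqrt z .
\end{equation}

\begin{lemma}\label{lem:path}
There is a weighted path, with rational weights and rational $r,s$, whose profile has $\delta<0.22$ on $S$ and $\delta>500$ on $F$.
\end{lemma}

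\begin{proof}
Take a positive continuous function $f$ on $J$ with $f=10$ on $S$ and $f=10^{-3}$ on $F\cap J$. Use Lemma~\ref{lem:dense} to approximate $(1-p)/f$, and then apply Lemma~\ref{lem:invert} with $k$ large. We obtain a realisable triple whose coordinates are as close as we please to $(f,1/(1-p))$ on $J$.

On $S$, the function $\delta$ is then close to $1/10+10p^2/(1-p)<0.212$. On $F\cap J$ it exceeds $1/\rho$, which is close to $1000$. For $p\ge p_+$, \eqref{e:delta} gives $\delta\ge2p_+(1+p_++\dots+p_+^{4k+3})^{1/2}$, which exceeds $500$ for large $k$. These strict inequalities on compact sets also hold for every sufficiently close profile, and we may choose one with rational data.
\end{proof}

\subsection{Determining the weights on a tree}

Here $S$ is unrestricted. A weighted tree with at least one edge, with root $a$ and a number $r>0$, has the \emph{return rate} $g=r^2\Gamma(a,a)$.

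\begin{lemma}\label{lem:treegadget}
For every $\eta>0$ there is a rooted tree, with rational weights and rational $r$, whose return rate is less than $\eta$ on $S$ and greater than $1/\eta$ on $F$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of positive functions which are uniform limits of return rates. It is closed under multiplication by positive constants. Joining several roots to a new root shows, by Lemma~\ref{lem:slowvertex}, that $1/(p\sum_ig_i)\in\mathcal T$ whenever all $g_i\in\mathcal T$. In particular, $\mathcal T$ is closed under the involution $g\mapsto1/(pg)$, and hence under addition.

Put $u=\log(1+1/p)$. Attaching a new leaf to the root shows that $\mathcal T$ is closed under multiplication by $1+1/p=e^u$. Conjugating by the involution gives closure under multiplication by $e^{-u}$.

Let $3\theta>0$ be the distance between $u(F)$ and $u(S)$. Choose $u_1,\dots,u_j\in u(F)$ so that each point of $u(F)$ is within $\theta$ of one of them. Fix $g_0\in\mathcal T$. For each positive integer $k$, the closure properties show that
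\[
\frac{e^{2k\theta}}{pg_0}\sum_{i=1}^j\frac1{e^{k(u-u_i)}+e^{-k(u-u_i)}}\ \in\ \mathcal T .
\]
This function is at least $e^{k\theta}/(2pg_0)$ on $F$, and at most $je^{-k\theta}/(pg_0)$ on $S$. Take $k$ large and approximate.
\end{proof}

\subsection{Running gadgets at high speed}

Suppose that a network contains a fixed finite family $\mathcal H$ of disjoint gadgets, with their weights multiplied by $M^2$. Suppose also that every other edge meeting one of them has the form $f=u_fc_f$, with $c_f$ in the gadget and $u_f$ outside all the gadgets, and has weight $Mr_f$ for a fixed $r_f$. We call these edges \emph{connectors}. The rest of the network is arbitrary.

Let $t_1<\dots<t_K$ be the times in $[0,T]$ at which connectors ring. They cut $[0,T]$ into \emph{gaps}. A gap is \emph{clean} if every gadget of $\mathcal H$ is cleared by its own rings in that gap. We call $\mathcal H$ \emph{regular} if the first and last gaps are clean and no two consecutive gaps are unclean.

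Suppose that the rings at $t_{j-1}$ and $t_j$ belong to connectors $f$ and $f'$ of the same gadget, possibly with $f=f'$. If the rings of the gadget in $(t_{j-1},t_j)$ take the state $\{c_f\}$ to a state containing $c_{f'}$, we call the ring at $t_j$ an \emph{arrow} of type $(f,f')$, from $u_f$ to $u_{f'}$. Its coin is the coin of $u_{f'}$ at $t_j$. Regularity and the arrows depend only on the rings of $\mathcal H$ and its connectors, and not on the state.

\begin{lemma}\label{lem:arrows}
\emph{(a)} Suppose that $\mathcal H$ is regular. Then, for every initial state, its gadgets have no defector at time $T$. The ring of a connector $f'$ at $t_j$ provokes $u_{f'}$ if and only if it is an arrow whose source defects at time $t_{j-1}$.

\emph{(b)} As $M\to\infty$, the probability that $\mathcal H$ is regular tends to $1$. The ordered list of the types and coins of the arrows converges in total variation to the list generated on $[0,T]$ by independent Poisson processes, of rate $r_fr_{f'}\Gamma(c_f,c_{f'})$ for type $(f,f')$, with independent coins. Here $\Gamma$ refers to the unscaled gadget. The convergence is uniform for $p\in I$ and for $T$ in a compact subset of $(0,\infty)$.
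\end{lemma}

\begin{proof}
(a) The first claim holds because the last gap is clean. A ring following a clean gap is not an arrow and does not provoke its outer end. If the gap before $t_j$ is unclean, then $j\ge2$ and the gap before $t_{j-1}$ is clean. The connector $f$ ringing at $t_{j-1}$ thus leaves $u_f$ unchanged. It leaves the gadgets in the state $\{c_f\}$ if $u_f$ defects, and in the state $\emptyset$ otherwise. The claim follows.

(b) Let $r=\sum_fr_f$, and continue the rings beyond $T$. The full gaps are independent, with exponential lengths of rate $Mr$, while the time needed to clear the gadgets has mean $O(M^{-2})$. So these gaps are unclean independently, each with probability $O(1/M)$. The gap $(t_K,T)$ is also unclean with probability $O(1/M)$. Since $K/(MrT)\to1$ in probability, a union bound proves the first claim.

For $j\ge2$, the ring at $t_j$ is an arrow of type $(f,f')$ with probability
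\[
\frac{r_fr_{f'}}{r^2}\int_0^\infty Mre^{-Mrt}\Pr\nolimits_{c_f}(c_{f'}\in D_{M^2t})\,dt=\frac{r_fr_{f'}\Gamma(c_f,c_{f'})+o(1)}{Mr}.
\]
This event is independent of the family of such events at the indices $j'$ with $|j-j'|\ge2$. Two consecutive rings are both arrows with probability $O(M^{-2})$, since this needs two unclean gaps.

We use Poisson approximation~\cite[Theorem~2]{AGG}. A family of indicators, each independent of those outside its neighbourhood, is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums the products of the means over neighbouring pairs, including equal pairs, and $b_2$ sums the means of the products over distinct neighbouring pairs. For the indices $j\le MrT$, both sums are $O(1/M)$. With probability tending to $1$, no arrow has its index between $K$ and $MrT$. Finally, the coins of the connectors play no part in the definition of an arrow, so they are independent of the types.
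\end{proof}

When only connectors ring at the source of an arrow, its action at $t_{j-1}$ is still its action just before $t_j$. Part (a) then says that an arrow provokes its target exactly when its source defects.

\section{Criteria for fast and slow convergence}\label{s:criteria}

For the first criterion, suppose that the vertices are partitioned into \emph{cells} $V_1,\dots,V_N$, arranged in a line or a ring, with a marked vertex $v_i\in V_i$. We assume that every walk from one cell to another visits the marked vertices of all cells strictly between them. In a ring, we require this along at least one of the two arcs.

\begin{lemma}\label{lem:fast}
Let $E_1,\dots,E_N$ be events determined by the rings in $[0,T]$, each of probability at least $19/20$, such that any family of them with no two indices adjacent is independent. Suppose that on $E_i$, for every initial state, $v_i$ never changes from cooperation to defection in $[0,T]$, and $V_i$ has no defector at time $T$. Then $\Pr_A(D_{kT}\ne\emptyset)\le N2^{-k}$ for all $A$ and $k$.
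\end{lemma}

\begin{proof}
Call a cell \emph{occupied} if it contains a defector. If $V_j$ is occupied at time $T$, then $E_j$ fails. Tracing a defector back in time gives a walk from an initially occupied cell to $V_j$, each vertex of which defects at some time in $[0,T]$. Along the corresponding arc, let $V_i$ be the initially occupied cell nearest to $V_j$, and let $d\ge0$ be its distance. Then $E_l$ fails for every $l$ strictly between $i$ and $j$. For a given arc, these failures together have probability at most $20^{-\max(1,\lfloor d/2\rfloor)}$. Since
\[
2\sum_{d\ge0}20^{-\max(1,\lfloor d/2\rfloor)}<\frac12,
\]
the expected number of occupied cells at time $T$ is at most half the initial number. Now iterate.
\end{proof}

For the second criterion, suppose that there are \emph{blocks} $1,\dots,N$, each of which is either \emph{good} or not in each state. All blocks are good in the all-defect state, and none is good in $\emptyset$. Block $i$ \emph{fails} in a period of length $T$ if it is good at the start, and some block $j$ with $|i-j|\le1$ is not good at the end.

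\begin{lemma}\label{lem:slow}
Let $R$ be a positive integer and $\eps_R=6^{-12R}$. Suppose that, from every initial state and for every $s$, any $s$ blocks at pairwise distance at least $R$ all fail in $[0,T]$ with probability at most $\eps_R^{\,s}$. Then, from the all-defect state, $\Pr(D_{KT}=\emptyset)\le K2^{1-N}$ for every positive integer $K$.
\end{lemma}

\begin{proof}
In a rectangle of unit squares $(i,k)$, with $1\le i\le N$ and $0\le k\le K$, colour $(i,k)$ black if block $i$ is good at time $kT$, and white otherwise. The bottom row is black. If $D_{KT}=\emptyset$, the top row is white. Orient each side between two squares of different colours so that black lies to its right. In-degree equals out-degree at interior lattice points, and the net flow out of the left boundary is $1$. So there is a self-avoiding directed path from the left boundary to the right boundary.

Let this path have $\ell\ge N$ steps, of which $a$ go to the right, and let it contain $b$ pairs of consecutive vertical steps. It has fewer than $2a$ horizontal steps, and hence at most $2a$ vertical runs. Thus $\ell\le4a+b$. The square below a step to the right marks a failure. So does the lower of the two black squares beside a pair of consecutive vertical steps. Each square is counted at most three times. The path therefore specifies at least $\ell/12$ failures, of which at least $\ell/(12R)$ lie in columns congruent modulo $R$.

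By the Markov property, these failures have probability at most $6^{-\ell}$. There are at most $K3^\ell$ paths of length $\ell$. Summing over $\ell\ge N$ gives the bound.
\end{proof}

If $N=\Theta(n)$ and $T$ is bounded below, the choice $K=\lfloor2^{N/2}\rfloor$ shows that the family is slow.

\section{Phase transitions on the cycle}\label{s:cycle}

On $S$ we shall compare RP with the \emph{contact process} on $\Z$ in which each infected site infects each neighbour at rate $0.9$ and recovers at rate $0.42$. Holley and Liggett~\cite{HL} proved that the critical ratio of these rates is at most $2$, so this process is supercritical. We need the following standard consequence.

\begin{lemma}\label{lem:contact}
There is an integer $R_0\ge2$ such that, for every $\eps>0$, there are positive integers $k\le L$ and a time $T_0$ with the following property. Start this contact process with at least $k$ infected sites in $[0,L)$, and restrict it to $[-R_0L,R_0L]$. With probability at least $1-\eps$, each of $[-L,0)$, $[0,L)$ and $[L,2L)$ has at least $k$ infected sites at time $T_0$.
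\end{lemma}

\begin{proof}
We use three facts about the supercritical process~\cite[Chapter~VI]{Lig}.
\begin{enumerate}
\item[(i)] The probability of extinction from a set of $k$ sites tends to $0$ as $k\to\infty$, uniformly in the set.
\item[(ii)] From a single site, almost surely on survival, the extreme infected sites move outwards with a deterministic speed $\alpha>0$. Between them, the process agrees with the one started from all of $\Z$.
\item[(iii)] At every time, the latter dominates a translation invariant measure under which there are almost surely infinitely many infected sites in $[0,\infty)$.
\end{enumerate}
Choose $k$ so that the probability in (i) is below $\eps/2$. By monotonicity we may start from exactly $k$ sites. Put $T_0=3L/\alpha$ and let $L\to\infty$. Applying (ii) to each initial site, and then (iii), proves the claim for the unrestricted process with error $\eps/2+o(1)$. With probability tending to $1$, the infection travels less than $2T_0$ by time $T_0$. So we may take $R_0=\lceil6/\alpha\rceil+2$.
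\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:cycle}: }
Take copies $H_1,\dots,H_N$ of the path in Lemma~\ref{lem:path}, with weights multiplied by $M^2$, and further vertices $v_1,\dots,v_N$. Indices are modulo $N$. Join the end $a$ of $H_i$ to $v_i$ with weight $Mr$, and the end $b$ to $v_{i+1}$ with weight $Ms$. This is a cycle with periodic weights. The integer $M$ will be large, but independent of $N$ and $p$.

In the limit of Lemma~\ref{lem:arrows}, arrows from $v_i$ to each of $v_{i\pm1}$ have rate $h$. Arrows from $v_i$ to itself have rate $g_1+g_2$, so those showing heads have rate $h\delta$. Note that $h$ is bounded above and away from zero on $I$.

\medskip\noindent\textbf{Fast convergence on $F$.}
Let $V_i$ consist of $v_i$ and $H_i$, and put $T=1/(100h)$. Let $E_i$ be the event that $\{H_{i-1},H_i\}$ is regular, there is no arrow from $v_{i\pm1}$ to $v_i$, and some arrow from $v_i$ to itself shows heads. On $E_i$, the vertex $v_i$ is provoked only while it defects, and it cooperates from that arrow onwards. Also $H_i$ has no defector at time $T$. As $M\to\infty$, the probability that $E_i$ fails is at most
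\[
0.02+e^{-\delta/100}+o(1)\le0.02+e^{-5}+o(1),
\]
which is eventually below $1/20$, uniformly on $F$. Events with non-adjacent indices involve disjoint sets of edges. So Lemma~\ref{lem:fast} applies.

\medskip\noindent\textbf{Slow convergence on $S$.}
Put $R=2R_0+2$, take $k,L,T_0$ from Lemma~\ref{lem:contact} with $\eps=\eps_R/2$, and put $T=T_0/h$. Let $N$ be large. For $1\le i\le N/(2L)$, block $i$ consists of the $v_x$ with $iL\le x<(i+1)L$. It is good if at least $k$ of them defect. Its \emph{window} consists of the $v_x$ with $|x-iL|\le R_0L$. Let $\mathcal H_i$ be the family of gadgets adjacent to the window.

We run a contact process in the window using the arrows of $\mathcal H_i$, starting from the defectors in block $i$. An arrow showing tails between distinct vertices of the window transmits the infection. Every arrow showing heads, whatever its source, cures its target. Suppose that $\mathcal H_i$ is regular. Then a defector in the window can reform only at an arrow showing heads. Moreover, an arrow showing tails from a defector in the window leaves its target defecting. Hence every infected vertex defects, at all times in $[0,T]$.

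In the limit $M\to\infty$, transmissions and cures are independent Poisson processes, of rates
\[
(1-p)h\ge0.9h\qquad\text{and}\qquad(2p+\delta)h\le0.42h .
\]
The final infected set depends only on the ordered list of arrows. By Lemmas~\ref{lem:arrows} and~\ref{lem:contact}, and the monotonicity of the contact process in its rates, the following holds for large $M$, uniformly on $S$. From any given state, the failure of block $i$ is contained in an event of probability at most $\eps_R$ which depends only on the rings of $\mathcal H_i$ and its connectors. For blocks at distance at least $R$, these sets of edges are disjoint. So Lemma~\ref{lem:slow} applies.

\medskip
Choose $M$ large enough for both parts, and multiply all weights by a common denominator. \hfill$\square$

\section{Phase transitions on trees}\label{s:trees}

We begin with an unweighted caterpillar, which is slow for every $p$, and then attach gadgets that act only when $p\in F$. The caterpillar is a path of $N$ \emph{hubs}, each with $d$ leaves, where $12$ divides $d$. A hub and its leaves form a \emph{star}. A star is good if at least $d/4$ of its leaves defect.

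Consider three consecutive stars and the $b=3d+4$ edges meeting them. At each step, one of these edges is chosen uniformly and played. Before each step an adversary, who knows the past, sets the actions of the two neighbouring hubs outside. Let $u_k(x)$ be the largest probability that the adversary can achieve, from the state $x$ of the three stars, that they are not all good after $k$ steps.

\begin{lemma}\label{lem:stars}
As $d\to\infty$, $u_k(x)\to0$ uniformly over $p\in(0,1]$, $b^8\le k\le b^{10}$, and states $x$ in which the middle star is good.
\end{lemma}

\begin{proof}
The number $\ell$ of defecting leaves in a star can change only when its hub defects. It then rises with probability $(d-\ell)/b$ and falls with probability $p\ell/b$. While $\ell\le d/3$, each change is therefore a rise with probability at least $2/3$, and $2^{-\ell}$ is a supermartingale. This has two consequences. The count of the middle star hits $0$ before it is at least $d/3$ with probability at most $2^{-d/4}$. And once a count is at least $d/3$, it drops below $d/4$ within $b^{10}$ steps with probability at most $b^{10}2^{-d/12}$.

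Fix one of the three stars. Whenever the middle star has a defecting leaf, some sequence of at most three steps gives the fixed star a defecting leaf. This sequence has probability at least $b^{-3}$. The count of that star then reaches $d/3$ before $0$ with probability at least $1/2$. It leaves the interval $(0,d/3)$ after at most $d$ changes in expectation. Within this interval, a change occurs in the next two steps with probability at least $b^{-2}$. So the expected exit time is at most $2db^2\le b^3$. By Markov's inequality, with probability at least $b^{-3}/4$, the count becomes at least $d/3$ within $3+4b^3\le b^4$ steps.

Make $b^4$ such attempts in succession. With probability $1-o(1)$, within $b^8$ steps either the middle count has hit $0$ or each count has been at least $d/3$. The first paragraph now completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tree}: }
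Put $T=b^8$, so that the number $K$ of rings of $b$ given edges in $[0,T]$ is $\Po(b^9)$. By Lemma~\ref{lem:stars}, we can fix $d$ such that $\E[u_K(x)]\le\eps_4/2$ for all $p$, whenever the middle star is good. To \emph{every} vertex of the caterpillar attach its own copy of the tree in Lemma~\ref{lem:treegadget}, with weights multiplied by $M^2$, by a connector of weight $Mr$ at the root. The tree $Q$ is one star with its gadgets, rooted at the hub. All arrows go from a vertex to itself, and their limiting rate is the return rate $g$. We take $\eta$ small and then $M$ large.

\medskip\noindent\textbf{Fast convergence on $F$.}
The cells are the copies of $Q$, with the hubs marked. Use a period of length $T'=1/(100(d+2))$. Let $E_i$ be the event that no caterpillar edge meeting star $i$ rings, the family of gadgets of this star is regular, and each vertex of the star receives an arrow showing heads. It fails with probability at most
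\[
0.01+(d+1)e^{-p_-T'/\eta}+o(1)<1/20 .
\]
The other hypotheses of Lemma~\ref{lem:fast} follow from Lemma~\ref{lem:arrows}(a), as for the cycle.

\medskip\noindent\textbf{Slow convergence on $S$.}
The blocks are the stars $3,\dots,N-2$. The window of star $i$ consists of the stars $i-1,i,i+1$. Call it \emph{quiet} if its family of gadgets is regular and has no arrow in $[0,T]$. It is not quiet with probability at most $3(d+1)\eta T+o(1)\le\eps_4/2$. In a quiet window, no connector provokes a vertex of the caterpillar.

Take $s$ good stars at pairwise distance at least $4$. No edge meets two of their windows. Let $x_i$ be the initial state of window $i$, and let $K_i$ be the number of rings of its $b$ caterpillar edges. Condition on the times of these rings, but not on their edges or coins, and condition on all rings of all other edges. Each quiet window then evolves as in Lemma~\ref{lem:stars}, with outside actions determined by the past.

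Form the product, over the quiet windows, of $u_k(x)$, where $x$ is the current state of the window and $k$ is its remaining number of rings. Each ring affects at most one factor. By the definition of $u_k$, the product is a supermartingale. So the $s$ stars all fail with probability at most
\[
\E\Bigl[\prod_i\bigl(\mathbf 1_{\{\text{window $i$ is not quiet}\}}+u_{K_i}(x_i)\bigr)\Bigr]\le\eps_4^{\,s},
\]
because these factors are independent. Lemma~\ref{lem:slow} applies with $R=4$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}: }
Assume (a). Take increasing sequences of compact sets $F_j$ and $S_j$ with unions $X$ and $(0,1]\setminus X$. Apply Theorem~\ref{thm:tree} to $F_j,S_j$, or Theorem~\ref{thm:cycle} if $X\supseteq(1/10,1]$. For large $n$, the resulting networks have $\E[\tau]\le C_jn\log n$ on $F_j$ and $\E[\tau]\ge e^{c_jn}/2$ on $S_j$. A sufficiently large one, with $n\ge j$, satisfies the bounds in (b) on $F_j$ and $S_j$. Take it as the $j$th network.

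Conversely, assume (b). Let $n_j$ be the size of the $j$th network and $\mu_j(p)$ its expected convergence time. Each $\mu_j$ is continuous on $(0,1]$, being a mean absorption time of a finite Markov chain. Hence
\[
X=\bigcup_{k\ge1}\bigl\{p\in[1/k,1]:\ \mu_j(p)\le n_j\log^2n_j\text{ for all }j\ge k\bigr\}
\]
is a countable union of compact sets. The complement is treated in the same way. \hfill$\square$

\section{Fast convergence with large average degree}\label{s:dense}

In this section all weights are $1$, and $p$ is as in Theorem~\ref{thm:dense}. Put $L=\lceil k^{3/2}\rceil$. Implied constants may depend on $p$ but not on $k$. A clique may keep defectors for a long time, but we show that they are very unlikely to reach the next clique in that time.

Let $Y$ be a clique on $k$ vertices with three infinite paths attached at distinct vertices. Let $d(y)$ be the distance from $y$ to the clique, and let $\sigma$ be the first time that a vertex with $d(y)=L$ defects. By truncation, Lemma~\ref{lem:dual} holds on $Y$ for finite initial states.

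\begin{lemma}\label{lem:escape}
There is $c>0$ such that $\Pr_x(\sigma<\infty)\le e^{-cL}$ for all large $k$ and all $x$ with $d(x)\le L/2$.
\end{lemma}

\begin{proof}
On $\Z$, defection spreads from the origin no faster than a Poisson process of rate $1$ in each direction. Comparison with a cycle of length about $t^2$ shows that $\Pr_0(D_t\ne\emptyset)$ decays exponentially. By the Cauchy--Schwarz inequality, we can fix $t_0$ with $\E_0|D_{t_0}|<1/4$ on $\Z$.

On $Y$, defection must cross the edges of the paths in order, so
\[
\Pr\nolimits_x(y\in D_{t_0})\le\Pr\bigl(\Po(t_0)\ge|d(x)-d(y)|\bigr).
\]
Also, up to time $t_0$, the process from $x$ agrees with that on $\Z$, except with probability at most $\Pr(\Po(t_0)\ge d(x))$. By dominated convergence there are $\beta\in(0,1]$ and $r$, independent of $k$, such that
\[
\sum_{y:\,d(y)>0}\Pr\nolimits_x(y\in D_{t_0})\,e^{\beta|d(x)-d(y)|}
\]
is $O(1)$ for all $x$, and at most $1/2$ if $d(x)>r$. Define the potential
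\[
\phi(A)=\sum_{y\in A}e^{\beta\max(0,\,d(y)-L/2)}\ \ge\ |A|.
\]
Only $O(k)$ vertices have $d(x)\le r$. So, for large $k$, Lemma~\ref{lem:dual} gives
\begin{equation}\label{e:drift}
\E_A[\phi(D_{t_0})]\le\tfrac12\phi(A)+O(k).
\end{equation}
Hence $\E_x[\phi(D_{jt_0})]=O(k)$ for all $j$, if $d(x)\le L/2$. By the Poisson bound, defection reaches distance $L$ from a state $A$ within time $t_0$ with probability $O(e^{-\beta L/2}\phi(A))$. With $K=\lceil e^{\beta L/4}\rceil$, we obtain
\begin{equation}\label{e:early}
\Pr\nolimits_x(\sigma\le Kt_0)=O\bigl(ke^{-\beta L/4}\bigr).
\end{equation}

Any state visited before $\sigma$ has $\phi\le(k+3L)e^{L/2}$. By \eqref{e:drift}, after a further time $Lt_0$ there are $O(k)$ defectors with probability at least $1/2$. The number of defectors can always be reduced by one or two rings, showing only heads, of an edge at a defector. Only $O(k^2)$ edges meet $O(k)$ defectors. So each prescribed ring is the next ring among these edges, and occurs within unit time, with probability $\Omega(k^{-2})$. From any state visited before $\sigma$, we therefore reach $\emptyset$ in time $O(L)$ with probability at least $e^{-O(k\log k)}$. It follows that
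\[
\Pr\nolimits_x(Kt_0<\sigma<\infty)\le\exp\bigl(-Ke^{-O(k\log k)}\bigr).
\]
Since $k\log k=o(L)$, this and \eqref{e:early} prove the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:dense}: }
Put $m=k+3L$, and fix $k$ so large that Lemma~\ref{lem:escape} holds and $e^{-cL}\le1/(4m)$. Every vertex $x$ of $B(k)$ is within distance $L/2$ of a clique. Up to time $\sigma$, the process from $x$ is the process on $Y$, and it has at most $m$ defectors. Stopped at $\sigma$ or at $\emptyset$, it is a finite absorbing Markov chain which does not depend on $B$. So there are $\omega>0$ and $C$, depending only on $k$ and $p$, such that
\[
\Pr\nolimits_x(\sigma>t,\ D_t\ne\emptyset)\le Ce^{-\omega t},\qquad \E_x[e^{\omega\sigma};\ \sigma<\infty]\le\frac1{2m}.
\]
Let $\mu(t)=\max_x\E_x|D_t|$ on $B(k)$. Lemma~\ref{lem:dual} gives $\E_A|D_t|\le|A|\mu(t)$. By the strong Markov property,
\[
\mu(t)\le mCe^{-\omega t}+m\max_x\E_x[\mu(t-\sigma);\ \sigma\le t].
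\]
The finite quantity $\Lambda=\sup_{s\le t}e^{\omega s}\mu(s)$ thus satisfies $\Lambda\le mC+\Lambda/2$. Hence $\Pr_A(D_t\ne\emptyset)\le2mCne^{-\omega t}$ for every $A$. \hfill$\square$

\begin{remark}
Dyer and Mohanaraj also define Simplified Rational Pavlov (SRP), in which the two players share one coin. Only two of our calculations use the independence of the coins. In Lemma~\ref{lem:dual}, only the case $|A\cap e|=|B\cap e|=2$ changes, so the symmetry is kept. In \eqref{e:edge}, the values become $1+1/p$ and $1/p$, so that $\psi=1+1/(p(1+p)^2)$, which is again strictly decreasing. Hence Theorems~\ref{thm:cycle}--\ref{thm:exact} hold for SRP, and so does Theorem~\ref{thm:dense} at every $p$ for which SRP is fast on the unweighted cycles.
\end{remark}

\section{Conclusions and open problems}\label{s:conclusion}

When meeting rates are unequal, a population of RP players need not have a critical degree of forgiveness. Fast convergence at one value of $p$ gives no guarantee at any larger value, and on weighted trees any pair of disjoint compact sets can be placed in the two phases. On unweighted graphs, a large average degree does not prevent fast convergence.

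We have not decided whether the unweighted cycle has a single sharp threshold. Theorem~\ref{thm:cycle} shows that a proof cannot rest on a coupling or comparison that works for arbitrary edge rates. Our gadgets use widely separated weights, and we do not know whether multiple transitions occur on unweighted simple graphs. Finally, the constant $1/10$ comes from the comparison with the contact process. It would be interesting to know the supremum of the values of $p$ at which a periodically weighted cycle can be slow, and whether equal weights attain it.

\end{document}
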